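\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\spn}{\mathrm{span}}

\begin{document}

\title{On the Eigenvalue Assignment for the Tracking Error Dynamics of Flat Discrete-time Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A flat discrete-time system can be exactly linearized into shift chains $y_{[A]}=v$ for many multi-indices $A$. We ask for which $A$ the eigenvalues of a decoupled linear tracking error dynamics of orders $A$ can be placed arbitrarily, and show that the existence of the linearization is not enough. The results are local. They concern flat outputs that do not depend on future inputs, and regular reference trajectories, which include all equilibria. We prove that the tuples of real eigenvalues which cannot be assigned form an algebraic set whose codimension is given by an explicit formula in Jacobian ranks. This set is empty if and only if $A$ dominates a vertex of a certain polytope, and at every other integer point of the polytope it is a hypersurface. If only stable eigenvalues are of interest, the criterion remains exact at equilibria of Euler discretizations with small sampling time, and for $(x,u)$-flat continuous-time systems at points of constant rank. For general discrete-time systems, the corresponding decision problem is coNP-hard. As an example, a discretized 3DOF helicopter can be linearized into two chains of length three at generic points, but no differentiable controller imposes the error dynamics of these orders with all eigenvalues at $2/3$.
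\end{abstract}

\section{Introduction}

Since the work of \citet{FLMR}, tracking controllers for flat systems have usually been designed in two steps. A feedback first turns the system into chains of integrators that end in the components of a flat output. A linear control law for these chains then places the eigenvalues of the tracking error dynamics. The chains can be kept short if the first feedback is allowed to depend on time derivatives of the new input, see \citet{DR} and, for feedbacks of the classical state, \citet{GKS}.

The discrete-time theory is due to \citet{KDGS}. They characterize the multi-indices $A$ for which the forward-shifts $v=y_{[A]}$ of a flat output are a feasible new input, and construct a linearizing feedback for them. For flat outputs that do not depend on future inputs, they give a procedure which yields a feasible multi-index $\kappa$ with minimal sum. The second design step is carried out for this $\kappa$. It is more delicate than it looks: the linear control law needs future values of the flat output, which in turn depend on $v$ and its forward-shifts. Hence a system of equations has to be solved. For $\kappa$ it is triangular, and so every choice of eigenvalues works. More recently, \citet{SKS} have developed a related design for backward-flat systems, and \citet{Hartl} has determined the chain lengths that permit rest-to-rest transitions for a class of continuous-time mechanical systems.

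This leaves open what happens for other multi-indices, for instance those which distribute the orders more evenly. To our knowledge, the following question has not been considered: \emph{for which orders $A$ can the eigenvalues be placed arbitrarily, and how many choices fail otherwise?} We answer it locally, for decoupled error dynamics, flat outputs that do not depend on future inputs, and reference trajectories that are regular in the sense of Definition~\ref{def:regular}. All equilibria are regular, and so are generic trajectories of analytic systems near an equilibrium. The main result, Theorem~\ref{thm:main}, gives the exact codimension of the set of real eigenvalues that cannot be assigned. It implies that a triangular structure is not only sufficient but also necessary for an arbitrary assignment, even if $A$ is not minimal. We also show that the restriction to stable eigenvalues changes nothing at equilibria of finely sampled Euler discretizations or, under constant rank assumptions, in continuous time. In general, however, it makes the discrete-time problem coNP-hard.

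The closest work outside flatness concerns the eigenstructure assignment for linear systems. Building on \citet{Moore}, \citet{NTSF} and \citet{GNP} use Rado's theorem to decide whether prescribed modes, or prescribed numbers of modes, can be allocated to the components of the tracking error. The existence statement in Corollary~\ref{cor:polytope}~i) is a condition of that type, and for linear systems we do not claim it as new. Our subject is the set of eigenvalues for which the allocation fails. The integers that describe it correspond, for linear systems, to the essential orders of \citet{CDDLM}, applied to subsets of the outputs. The main step of the proof shows that this set is as large over the real numbers as over the complex numbers. It is here that the restriction on the flat output is used, and without it the result is false.

Sections~\ref{sec:notation} and~\ref{sec:flat} fix the notation and the setting. Section~\ref{sec:assign} contains the main theorem and its consequences, and Section~\ref{sec:stable} deals with stable eigenvalues. Two examples follow in Section~\ref{sec:examples}.

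\section{Notation}\label{sec:notation}

We follow the notation of \citet{KDGS}. The forward-shift operator is $\delta$, and $y^j_{[\alpha]}=\delta^\alpha(y^j)$. For a multi-index $A=(a^1,\ldots,a^m)\geq0$, we write $y_{[A]}$ for the tuple of all $y^j_{[a^j]}$, and $y_{[0,A]}$ for the tuple of all $y^j_{[\alpha]}$ with $0\le\alpha\le a^j$. Inequalities between multi-indices are understood componentwise. For $S\subset\{1,\ldots,m\}$ we set
\[
\#A_S=\sum_{j\in S}a^j\,,\qquad \#A=\sum_{j=1}^m a^j\,.
\]

An element of $\R[s]^m$ is written as $w=(w_1,\ldots,w_m)$ with $w_j=\sum_\alpha w_{j,\alpha}s^\alpha$. We use the convention $\deg0=-1$, and define
\[
\theta w=\frac{w(s)-w(0)}{s}\,.
\]
The operator $\theta$ lowers the degree of each nonzero component by one, and keeps the leading coefficient of each nonconstant component.

For a finite-dimensional subspace $W\subset\R[s]^m$, let $W_S$ consist of those $w\in W$ with $w_j=0$ for all $j\notin S$. We set
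\begin{equation}\label{eq:indices}
n_S=\dim W_S\,,\qquad r^j_S=1+\max\{\deg w_j : w\in W_S\}\,,\quad j\in S\,.
\end{equation}
The integer $r^j_S$ is nondecreasing in $S$. A real vector space is not a finite union of proper subspaces, so some $w\in W_S$ attains all the maxima in \eqref{eq:indices} at once.

\section{Discrete-time systems and flatness}\label{sec:flat}

Consider a smooth submersive system
\begin{equation}\label{eq:sys}
x^+=f(x,u)\,,\qquad \dim(x)=n\,,\quad\dim(u)=m\,,
\end{equation}
and functions $\zeta=g(x,u)$ such that $(f,g)$ is a local diffeomorphism. At any time $k$, a trajectory is described by the independent variables $\ldots,\zeta(k-1),x(k),u(k),u(k+1),\ldots$. We assume that \eqref{eq:sys} is flat around an equilibrium in the sense of \citet{DKS}, with a flat output
\begin{equation}\label{eq:flatout}
y=\varphi(\xi,u)\,,\qquad \xi=(\zeta_{[-q]},\ldots,\zeta_{[-1]},x)\,,
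\end{equation}
that does not depend on future inputs. The parameterization has the form
\begin{equation}\label{eq:param}
x=F_x(y_{[0,r-1]})\,,\qquad u=F_u(y_{[0,r]})
\end{equation}
for some integer $r\geq1$.

Throughout, $y^d$ is a reference trajectory in the domain on which \eqref{eq:flatout} and \eqref{eq:param} give a one-to-one correspondence of trajectories. All differentials are evaluated along this reference, and spans are taken over $\R$. The differentials $\dd y^j(l)$, $l\in\mathbb Z$, are linearly independent, and they span the same space as the differentials of the independent variables above.

The past of the system at time $k$ is represented by
\[
P(k)=\spn\{\dd x(k),\dd\zeta(k-1),\dd\zeta(k-2),\ldots\}=\spn\{\dd x(l),\dd u(l):l<k\}\,.
\]
The second expression and \eqref{eq:flatout} show that
\begin{equation}\label{eq:causal}
P(k)\subset P(k+1)\,,\qquad \dd y^j(k)\in P(k+1)\,.
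\end{equation}
Our central object is the space of linear combinations of present and future output values that are already fixed by the past,
\begin{equation}\label{eq:W}
W(k)=\Big\{w\in\R[s]^m:\ \sum_{j,\alpha}w_{j,\alpha}\,\dd y^j(k+\alpha)\in P(k)\Big\}\,.
\end{equation}
By \eqref{eq:param}, all components of $w\in W(k)$ have degree less than $r$. Hence $W(k)$ is the left kernel of the Jacobian matrix of $y_{[0,r-1]}$ with respect to $u_{[0,r-1]}$. The associated integers $n_S(k)$ and $r^j_S(k)$ are obtained from ranks of sets of rows of this matrix.

\begin{lem}\label{lem:N}
The dimension $N$ of $W(k)$ does not depend on $k$, and does not change under small variations of the reference. If $\varphi$ is independent of the past values of $\zeta$, then $N=n$ and $W(k)$ is spanned by the differentials $\dd x(k)$.
\end{lem}

\begin{proof}
Let $Y(k)=\spn\{\dd y(l):l<k\}$. By \eqref{eq:causal} we have $Y(k)\subset P(k)$, and therefore $P(k)=Y(k)\oplus W(k)$. Both $P(k+1)/P(k)$ and $Y(k+1)/Y(k)$ have dimension $m$, so $\dim W(k+1)=\dim W(k)$.

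The decomposition also shows that $W(k)$ is the row space of the Jacobian matrix of $(\zeta_{[-r,-1]},x)$ with respect to $y_{[0,r-1]}$. As the dimension of a row space, $N$ cannot decrease under small variations. As the dimension of a kernel, it cannot increase.

If $\varphi=\varphi(x,u)$, the forward-shifts of $y$ depend only on $x,u,u_{[1]},\ldots$, which gives $W(k)\subset\spn\{\dd x(k)\}$. The reverse inclusion follows from \eqref{eq:param}.
\end{proof}

Whenever the procedure of \citet[Section~4.2]{KDGS} applies, $N$ equals their minimal total order $\#\kappa$.

\section{Eigenvalue assignment}\label{sec:assign}

Let $p=(p^1,\ldots,p^m)$ be monic real polynomials of degrees $A$. For the tracking error $e=y-y^d$, we want to impose the dynamics
\begin{equation}\label{eq:error}
p^j(\delta)\,e^j=0\,,\qquad j=1,\ldots,m\,.
\end{equation}
This means that the functions $v^j=p^j(\delta)y^j$ have to take their reference values, whatever the state and the past of the system are.

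\begin{defn}\label{def:assignable}
The tuple $p$ is \emph{assignable} at time $k$ if the differentials
\[
\ldots,\dd\zeta(k-1),\dd x(k),\dd v(k),\dd v(k+1),\ldots
\]
are linearly independent.
\end{defn}

For $p^j=s^{a^j}$, this is the condition of \citet{KDGS} for $y_{[A]}$ to be a feasible new input. Linear combinations of the $\dd v^j(k+\alpha)$ correspond to multiples of $p^j$. Thus $p$ fails to be assignable if and only if
\begin{equation}\label{eq:div}
\text{there is a nonzero } w\in W(k) \text{ such that } p^j \text{ divides } w_j \text{ for all } j\,.
\end{equation}

\begin{example}\label{ex:intro}
For $m\geq2$, consider the system $x^{i,+}=x^{i+1}$, $i<n$, $x^{n,+}=u^1$ with the flat output
\[
y^1=x^1-u^2-\ldots-u^m\,,\qquad y^j=u^j\,,\quad j\geq2\,.
\]
Since $x^i=\sum_jy^j_{[i-1]}$, the space $W$ consists of the tuples $(w_1,\ldots,w_1)$ with $\deg w_1<n$. Hence $p$ is assignable if and only if the least common multiple of $p^1,\ldots,p^m$ has degree at least $n$. For generic eigenvalues, every $A$ with $\#A\geq n$ will do. For arbitrary eigenvalues, one of the orders $a^j$ must be at least $n$.
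\end{example}

The next theorem justifies the terminology.

\begin{thm}\label{thm:meaning}
\begin{enumerate}
\item[i)] Suppose that $p$ is not assignable at time $k$. Then no inputs that depend differentiably on $\xi(k)$, and equal the reference inputs at the reference value of $\xi(k)$, make \eqref{eq:error} hold at the times $k,\ldots,k+r-1$ for all nearby $\xi(k)$.
\item[ii)] Suppose that $p$ is assignable at all times. Then there is a smooth controller
\[
u=\eta_k(\xi,z)\,,\qquad z^+=\chi_k(\xi,z)\,,\qquad\dim(z)=\#A-N\,,
\]
defined for each $k$ near the reference and $z=0$, such that \eqref{eq:error} holds while the closed loop remains in suitable such neighborhoods.
\end{enumerate}
\end{thm}

\begin{proof}
i) By \eqref{eq:div}, a linear combination of $\dd v(k),\ldots,\dd v(k+r-1)$ equals a nonzero linear combination of the differentials $\dd\xi(k)$. After substituting the inputs, the first combination vanishes because $v$ is constant. The second one is unchanged, which is a contradiction.

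ii) By Lemma~\ref{lem:N}, the map $(\xi,u_{[0,r-1]})\mapsto(\xi,y_{[0,r-1]})$ has constant rank near the reference at time $k$. Its image is locally given by $N$ equations $G_k(\xi,y_{[0,r-1]})=0$, and the rows of $\partial_{y_{[0,r-1]}}G_k$ form a basis of $W(k)$.

Let $\tilde y$ be close to $y^d$ and satisfy $G_k(\xi,\tilde y_{[0,r-1]})=0$. Then some trajectory segment has the data $\xi$ at time $k$ and the output values $\tilde y_{[0,r-1]}$. Since $\xi$ does not depend on $y_{[r]}$, we may also prescribe $y_{[r]}=\tilde y_{[r]}$. Consequently, the input $u=F_u(\tilde y_{[0,r]})$ produces the output $\tilde y(k)$ and leads to data $\xi^+$ with $G_{k+1}(\xi^+,\tilde y_{[1,r]})=0$.

Let $e(\epsilon)$ be the solution of \eqref{eq:error} with the initial values $\epsilon=e_{[0,A-1]}\in\R^{\#A}$, and let $C\epsilon$ be the initial values of the shifted solution. An element $w\in W(k)$ annihilates all these solutions if and only if $p^j$ divides $w_j$ for all $j$. Hence the equations
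\begin{equation}\label{eq:loop}
G_k\big(\xi,\,y^d_{[0,r-1]}+e(\epsilon)_{[0,r-1]}\big)=0
\end{equation}
have rank $N$ with respect to $\epsilon$. Select $\#A-N$ components of $\epsilon$ as $z(k)$ such that \eqref{eq:loop} can be solved for the others. Apply $u=F_u(y^d_{[0,r]}+e(\epsilon)_{[0,r]})$, and let $z(k+1)$ consist of the components of $C\epsilon$ selected at time $k+1$. By the previous paragraph, $C\epsilon$ solves \eqref{eq:loop} at time $k+1$. Local uniqueness gives $\epsilon(k+1)=C\epsilon(k)$, so the actual error is a solution of \eqref{eq:error}.
\end{proof}

Part i) applies to every differentiable causal controller, static or dynamic, which keeps the system on the reference when it starts there. A failure of assignability is therefore a property of the system, and does not depend on the design method.

\subsection{The exceptional eigenvalues}

From now on we consider the time $k=0$ and omit it from the notation.

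\begin{defn}\label{def:regular}
The reference is \emph{regular} if all the integers $r^j_S(l)$ take the same values for $l=-r,\ldots,0$.
\end{defn}

An equilibrium is always regular, even if ranks are not constant around it. If $f$, $g$ and $\varphi$ are analytic, then all trajectories near the equilibrium outside a proper analytic subset are regular. Indeed, the $r^j_S$ are determined by ranks, and a minor vanishes identically if and only if its shift does.

\begin{lem}\label{lem:descent}
Let the reference be regular. For every $S$ there are $w^{(0)},\ldots,w^{(r-1)}\in W_S$ with
\begin{equation}\label{eq:descent}
\deg w^{(i)}_j=\max\{r^j_S-1-i,\,-1\}\qquad\text{for all } j\in S\,.
\end{equation}
Moreover, $r^j_S=n_S-n_{S\setminus\{j\}}$.
\end{lem}

\begin{proof}
Let $w\in W_S(l)$. By \eqref{eq:causal}, the differential in \eqref{eq:W} belongs to $P(l+1)$, and so do its terms with $\alpha=0$. The remaining terms show that $\theta w\in W_S(l+1)$. Now choose $\bar w^{(i)}\in W_S(-i)$ with maximal degree in every component, and set $w^{(i)}=\theta^i\bar w^{(i)}$. Regularity gives \eqref{eq:descent}.

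It follows that the projection $w\mapsto w_j$ maps $W_S$ onto the polynomials of degree less than $r^j_S$. Its kernel is $W_{S\setminus\{j\}}$.
\end{proof}

For $\lambda=(\lambda^j_i)\in\R^{\#A}$, let $p^j_\lambda=\prod_{i=1}^{a^j}(s-\lambda^j_i)$. The \emph{exceptional set} $Z(A)$ consists of all $\lambda\in\R^{\#A}$ for which $p_\lambda$ satisfies \eqref{eq:div}. We call a nonempty set $S$ \emph{critical} for $A$ if
\[
a^j<r^j_S\qquad\text{for all } j\in S\,.
\]
If critical sets exist, we define
\begin{equation}\label{eq:c}
c(A)=\max\Big\{0,\ 1+\min_{S\text{ critical}}(\#A_S-n_S)\Big\}\,.
\end{equation}

\begin{thm}\label{thm:main}
Consider a system \eqref{eq:sys} with a flat output \eqref{eq:flatout}, a regular reference, and a multi-index $A\geq0$.
\begin{enumerate}
\item[i)] If no set is critical for $A$, then every $p$ of degrees $A$ is assignable.
\item[ii)] Otherwise, $Z(A)$ is a nonempty real algebraic subset of $\R^{\#A}$ of codimension exactly $c(A)$. If $c(A)=0$, no $p$ of degrees $A$ is assignable.
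\end{enumerate}
\end{thm}

The algebraic part of the proof is needed again in Section~\ref{sec:stable}, so we state it separately. It uses the classical bound for determinantal loci, see \citet{EN}: for a $\mu\times\nu$ matrix of polynomials on a complex affine space with $\mu\geq\nu\geq1$, every irreducible component of the set where the rank is less than $\nu$ has codimension at most $\mu-\nu+1$. We also use that a semialgebraic set has the same dimension as its Zariski closure, see \citet[Section~2.8]{BCR}.

\begin{lem}\label{lem:codim}
Let $W\subset\R[s]^m$ be any finite-dimensional subspace, and $\mathcal I\subset\R$ a nonempty open interval. Suppose that for every critical set $S$ there is a $w\in W_S$ such that each $w_j$, $j\in S$, is nonzero and has $r^j_S-1$ distinct roots in $\mathcal I$. Then the following holds.
\begin{enumerate}
\item[i)] If there is no critical set, no $p$ of degrees $A$ satisfies \eqref{eq:div}.
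\item[ii)] Otherwise, $Z(A)\cap\mathcal I^{\#A}$ is nonempty and has codimension $c(A)$. If $c(A)=0$, every $p$ of degrees $A$ satisfies \eqref{eq:div}.
\end{enumerate}
\end{lem}

\begin{proof}
Suppose that $w\neq0$ and $p$ satisfy \eqref{eq:div}, possibly with complex coefficients, and let $S=\{j:w_j\neq0\}$. Then $a^j\le\deg w_j<r^j_S$ for all $j\in S$. So $S$ is critical, which proves i).

For ii), let $c_S=\#A_S-n_S+1$ and $c=c(A)$. Taking remainders defines a linear map
\begin{equation}\label{eq:rem}
W_S\to\bigoplus_{j\in S}\R[s]/(p^j)\,,
\end{equation}
whose $\#A_S\times n_S$ matrix depends polynomially on $p$. In particular, $Z(A)$ is algebraic. If $c=0$, then $n_S>\#A_S$ for some $S$, and \eqref{eq:rem} has a kernel for every $p$. We may therefore assume $c\geq1$. Let $Z^{\C}\subset\C^{\#A}$ be the analogue of $Z(A)$ for complex $\lambda$ and $w$.

We first bound the dimension from above. For a critical set $S$, consider the quasi-projective variety
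\[
I_S=\big\{([w],\lambda)\in\mathbb P(W_S\otimes\C)\times\C^{\#A}:\ w_j\neq0\text{ and }p^j_\lambda\mid w_j\text{ for all }j\in S\big\}\,.
\]
By the first paragraph, $Z^{\C}$ is the union of the images of the $I_S$ under the projection $\mathrm{pr}$ onto $\lambda$. Forgetting the eigenvalues $\lambda^j_i$ with $j\in S$ defines a map
\[
\psi:I_S\to B_S=\mathbb P(W_S\otimes\C)\times\C^{\#A-\#A_S}\,.
\]
Its fibers are finite, since the forgotten eigenvalues are roots of nonzero polynomials. Thus
\[
\dim I_S\le\dim B_S=\#A-c_S\le\#A-c\,,
\]
and $\dim Z^{\C}\le\#A-c$.

Next, take a critical set $S$ with $c_S=c$. For the element $w$ in the hypothesis, each $w_j$, $j\in S$, has at least $a^j$ roots. Hence \eqref{eq:rem} has a kernel for some $\lambda$. The bound for determinantal loci now gives $\dim Z^{\C}\geq\#A-c$.

It remains to find enough real points. By what we have shown, there are a critical set $S$, possibly a different one, and an irreducible component $J$ of $I_S$ such that
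\[
\#A-c=\dim\mathrm{pr}(J)\le\dim J\le\dim B_S\le\#A-c\,.
\]
All these dimensions are equal. Since $\psi$ has finite fibers and $B_S$ is irreducible, $\psi(J)$ contains a Zariski open dense subset of $B_S$.

Let $B^0\subset B_S$ consist of the real points for which $w$ is as in the hypothesis and the retained eigenvalues lie in $\mathcal I$. The components of such a $w$ have the largest degrees possible in $W_S$, and simple real roots. Therefore $B^0$ is a nonempty open set of real points, and is Zariski dense in $B_S$. It follows that $J^0=J\cap\psi^{-1}(B^0)$ has a Zariski dense image in $B_S$. Since $J$ is irreducible and $\dim J=\dim B_S$, the set $J^0$ is Zariski dense in $J$.

At a point of $J^0$, every eigenvalue is either retained or a root of some $w_j$, so it lies in $\mathcal I$. Hence $Z(A)\cap\mathcal I^{\#A}$ contains $\mathrm{pr}(J^0)$, whose Zariski closure has dimension $\#A-c$. Together with the upper bound, this proves ii).
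\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $S$ be critical, so that $r^j_S\geq1$ for all $j\in S$. Lemma~\ref{lem:roots} in the appendix, applied to the elements of Lemma~\ref{lem:descent}, yields a $w\in W_S$ whose components $w_j$, $j\in S$, are nonzero and have $r^j_S-1$ distinct real roots. Thus Lemma~\ref{lem:codim} applies with $\mathcal I=\R$.
\end{proof}

In Example~\ref{ex:intro}, only the full set can be critical, and it is critical if and only if all $a^j<n$. For $\#A\geq n$ the codimension is then $\#A-n+1$. So every positive codimension occurs for suitable $m$, $n$ and $A$.

\begin{rem}
The theorem fails for flat outputs that depend on future inputs. The system $x^+=u^1$ with two inputs has the flat output $y=(u^2,\,x-u^2-u^2_{[2]})$, for which $W$ is spanned by $(s^2+1,1)$. The set $\{1,2\}$ is critical for $A=(1,0)$, but every real eigenvalue is assignable.
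\end{rem}

\subsection{Arbitrary eigenvalues and minimal orders}

For an ordering $\pi=(j_1,\ldots,j_m)$ of the components of the flat output, let $S_i=\{j_1,\ldots,j_i\}$. Define the multi-index $\kappa_\pi$ by
\begin{equation}\label{eq:kappa}
\kappa_\pi^{j_i}=r^{j_i}_{S_i}\,,\qquad i=1,\ldots,m\,.
\end{equation}
For a regular reference, Lemma~\ref{lem:descent} gives $\kappa^{j_i}_\pi=n_{S_i}-n_{S_{i-1}}$, and hence $\#\kappa_\pi=N$.

These multi-indices have a triangular structure. By the proof of Lemma~\ref{lem:descent} and induction on $i$, each $\dd y^{j_i}_{[\beta]}$ with $0\le\beta<\kappa^{j_i}_\pi$ is, modulo the past, a linear combination of the $\dd y^{j_l}_{[\alpha]}$ with $l<i$ and $\alpha\geq\kappa_\pi^{j_l}$. This is the differential form of the structure used by \citet[Section~5]{KDGS} to solve their equations from top to bottom.

\begin{thm}\label{thm:arbitrary}
Under the assumptions of Theorem~\ref{thm:main}, the following are equivalent:
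\begin{enumerate}
\item[i)] Every $p$ of degrees $A$ is assignable.
\item[ii)] Every $p$ of degrees $A$ with real roots is assignable.
\item[iii)] No set is critical for $A$.
\item[iv)] $A\geq\kappa_\pi$ for some ordering $\pi$.
\end{enumerate}
\end{thm}

\begin{proof}
The first three statements are equivalent by Theorem~\ref{thm:main}.

Assume iii), and start with $S_m=\{1,\ldots,m\}$. Since $S_i$ is not critical, it contains an index $j_i$ with $a^{j_i}\geq r^{j_i}_{S_i}$. Removing this index defines $S_{i-1}$. The resulting ordering satisfies iv).

Conversely, assume iv), and let $j_i$ be the last element of a nonempty set $S$ in the ordering. Then $S\subset S_i$, so $a^{j_i}\geq r^{j_i}_{S_i}\geq r^{j_i}_S$. Thus $S$ is not critical.
\end{proof}

The proof contains a test that needs $O(m^2)$ rank computations. Starting from the full set, remove any index with $a^j\geq n_S-n_{S\setminus\{j\}}$, and repeat. Either the set becomes empty and all eigenvalues are assignable, or the test stops at a critical set. It has the same form as the burning algorithm of \citet{Dhar}.

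Since $W_S\cap W_{S'}=W_{S\cap S'}$ and $W_S+W_{S'}\subset W_{S\cup S'}$, the function $S\mapsto n_S$ is supermodular. By a theorem of \citet{Edmonds} and \citet{Shapley}, the vertices of the polytope
\[
\Pi=\{A\in\R^m:\ \#A=N,\ \#A_S\geq n_S\text{ for all }S\}
\]
are then exactly the vectors with components $n_{S_i}-n_{S_{i-1}}$, that is, the $\kappa_\pi$. Polytopes of this kind also describe the supports of tau functions, see \citet{KL}.

\begin{cor}\label{cor:polytope}
Under the assumptions of Theorem~\ref{thm:main}, the following holds.
\begin{enumerate}
\item[i)] Some $p$ of degrees $A$ is assignable if and only if $\#A_S\geq n_S$ for all $S$. In that case, $p_\lambda$ is assignable for almost all $\lambda$. In particular, the attainable orders with minimal sum are the integer points of $\Pi$.
\item[ii)] At a vertex of $\Pi$, every $p$ is assignable. At every other integer point, the exceptional set is nonempty and has codimension one.
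\end{enumerate}
\end{cor}

\begin{proof}
If $\#A_S<n_S$ for some $S$, then \eqref{eq:rem} has a kernel for every $p$. Otherwise, either no set is critical or $c(A)\geq1$. This proves i).

The statement on vertices is contained in Theorem~\ref{thm:arbitrary}. Any other integer point $A$ dominates no $\kappa_\pi$, since $\#A=\#\kappa_\pi$. So the test stops at a critical set $S$. A removal never increases $\#A_S-n_S$, and this number is initially zero. Hence $c(A)\le1$, and $c(A)=1$ by i).
\end{proof}

Every multi-index produced by the procedure of \citet{KDGS} is therefore a vertex of $\Pi$. Section~\ref{sec:academic} shows that the procedure can miss vertices. Insisting on arbitrary eigenvalues can also be expensive: in Example~\ref{ex:intro}, it raises the largest order from $\lceil n/m\rceil$ to $n$.

\section{Stable error dynamics}\label{sec:stable}

The exceptional eigenvalues found so far may lie outside the unit disc. We now ask whether all \emph{stable} tuples $p$ of degrees $A$ are assignable. In two cases, the answer is the same as before.

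\begin{thm}\label{thm:euler}
Let $(x_0,u_0)$ be an equilibrium of $\dot x=f_c(x,u)$. Suppose that $y=\varphi(x,u)$ is a flat output of the Euler discretization $x^+=x+Tf_c(x,u)$ around this equilibrium for all small $T>0$, and take the equilibrium as the reference. Then the integers $n_S$ and $r^j_S$ do not depend on $T$. Moreover, there is a $T_0>0$ such that the following holds for $T<T_0$ and all $A$: if a critical set exists, then $Z(A)\cap(0,1)^{\#A}$ is nonempty and has codimension $c(A)$.

In particular, for $T<T_0$ all stable $p$ of degrees $A$ are assignable if and only if $A\geq\kappa_\pi$ for some $\pi$.
\end{thm}

\begin{proof}
Let $H(s)$ be the transfer matrix from $u$ to $y$ of the continuous-time linearization. It is proper, and the linearization of the discretized system has the transfer matrix $H((s-1)/T)$. The coefficient of $\dd u(\gamma)$, $\gamma\geq0$, in the differential in \eqref{eq:W} is the coefficient of $s^\gamma$ in the expansion of $w(s)H((s-1)/T)$ at infinity. Therefore
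\[
W=\{w((s-1)/T):w\in W^c\}\,,\qquad W^c=\{w:\ wH\text{ is strictly proper}\}\,.
\]
So $W$ and $W^c$ have the same integers \eqref{eq:indices}.

The identity $(\theta w)H=(wH-w(0)H)/s$ shows that each $W^c_S$ is invariant under $\theta$. Suppose that $r^j_S\geq1$ for all $j\in S$, and let $w^{(0)}\in W^c_S$ have maximal degree in every component. The elements $\theta^iw^{(0)}$ satisfy \eqref{eq:descent} and have the same leading coefficients. By Lemma~\ref{lem:roots}, $W^c_S$ contains an element whose components have maximal degrees and distinct negative roots.

A root $\rho$ of this element corresponds to the root $1+T\rho$ in $W_S$. There are finitely many sets $S$, so all these roots lie in $(0,1)$ for $T$ below some $T_0$. Now apply Lemma~\ref{lem:codim} with $\mathcal I=(0,1)$, and Theorem~\ref{thm:arbitrary}.
\end{proof}

The second case is the continuous-time setting of \citet{GKS}, that is, a system $\dot x=f(x,u)$ with a flat output $y=\varphi(x,u)$. Here $y_{[\alpha]}$ denotes a time derivative, and $P$ is replaced by $\spn\{\dd x\}$. We call $p$ assignable at a point $(x,u,\dot u,\ldots)$ if $\dd x,\dd v,\dd\dot v,\ldots$ are linearly independent there, where $v^j=p^j(\tfrac{\dd}{\dd t})y^j$. The definitions \eqref{eq:W}, \eqref{eq:c} and \eqref{eq:kappa}, as well as the criterion \eqref{eq:div}, carry over unchanged.

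\begin{thm}\label{thm:cont}
In the continuous-time setting, consider a point near which all $n_S$ and $r^j_S$ are constant. If a critical set exists for $A$, then $Z(A)\cap(-\infty,0)^{\#A}$ is nonempty and has codimension $c(A)$. All Hurwitz tuples $p$ of degrees $A$ are assignable at the point if and only if $A\geq\kappa_\pi$ for some $\pi$.
\end{thm}

\begin{proof}
Let $S$ be critical. By the rank assumption, the spaces $W_S$ form a smooth vector bundle near the point. Choose a section
\[
\omega=\sum_{j\in S}\sum_{\alpha<r^j_S}w_{j,\alpha}\,\dd y^j_{[\alpha]}\in\spn\{\dd x\}
\]
that has maximal degree in every component at the point. Define $\omega'=\sum w'_{j,\alpha}\dd y^j_{[\alpha]}$ recursively from the top, by
\[
w'_{j,\alpha}=0\quad\text{for }\alpha\geq r^j_S-1\,,\qquad w'_{j,\alpha-1}=w_{j,\alpha}-\dot w'_{j,\alpha}\quad\text{for }\alpha\geq1\,.
\]
Then $\omega-\dot\omega'$ is a combination of the $\dd y^j$, and so $\dot\omega'\in\spn\{\dd x,\dd u\}$.

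Express $\omega'$ in terms of $\dd x,\dd u,\dd\dot u,\ldots$. Suppose that some $\dd u_{[\gamma]}$ had a coefficient that is not identically zero, and take $\gamma\geq0$ maximal. The same coefficient would then appear in $\dot\omega'$ in front of $\dd u_{[\gamma+1]}$, which is impossible. Hence $\omega'$ is again a section of $W_S$. Its degrees are lower by one, and its leading coefficients are the same.

Iterating gives elements that satisfy \eqref{eq:descent} with equal leading coefficients. Lemmas~\ref{lem:roots} and~\ref{lem:codim} now apply with $\mathcal I=(-\infty,0)$. The equivalence of iii) and iv) in Theorem~\ref{thm:arbitrary} only uses the monotonicity of $r^j_S$, and completes the proof.
\end{proof}

For general discrete-time systems, no efficient test of this kind can be expected. The following reduction adapts the idea of \citet{PR} for the nonsingularity of interval matrices.

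\begin{thm}\label{thm:hard}
It is coNP-hard to decide whether all stable $p$ of given degrees $A$ are assignable. This already holds for linear systems and flat outputs with rational coefficients, and the feasible multi-index $A=(1,\ldots,1)$ of minimal sum.
\end{thm}

\begin{proof}
Given a graph with $l$ vertices and an integer $K\geq1$, it is NP-complete to decide whether the size $\mu$ of a maximum cut exceeds $K$, see \citet{GJS}. Let $L$ be the Laplacian matrix of the graph and $\mathbf 1\in\R^l$ the vector of ones. Set
\[
M=\begin{bmatrix}0&\frac{1}{16K}L\\ \mathbf 1\mathbf 1^T&0\end{bmatrix},\qquad
Q=\begin{bmatrix}M&-M\\M&-M\end{bmatrix},
\]
and consider the system $x^+=u$ with $n=m=4l$ and the output $y=x-Qu$. Since $Q^2=0$, we have $x=y+Qy_{[1]}$. Thus $y$ is a flat output, and $W$ is the row space of $I+sQ$.

Let $\Lambda=\mathrm{diag}(\Lambda_1,\Lambda_2)$ be the diagonal matrix of the eigenvalues, with blocks of size $2l$. By \eqref{eq:div}, they are assignable if and only if $\det(I+Q\Lambda)\neq0$. In particular, $A$ is feasible. Writing $\Lambda_1-\Lambda_2=\mathrm{diag}(b,b')$ with $b,b'\in\R^l$, we get
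\[
\det(I+Q\Lambda)=\det\big(I+M(\Lambda_1-\Lambda_2)\big)=1-\frac{b^TLb'}{16K}\,.
\]
As the eigenvalues range over $(-1,1)$, the vectors $b$ and $b'$ range over $(-2,2)^l$. Since $L$ is positive semidefinite, the maximum of $b^TLb'$ on the closed cube is attained with $b=b'\in\{-2,2\}^l$, and equals $16\mu$. By homogeneity, the positive values on the open cube are exactly those below $16\mu$. So a stable exceptional tuple exists if and only if $\mu>K$.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{3DOF helicopter}

The Euler discretization of the helicopter in \citet[Section~6.2]{KDGS} reads
\begin{align*}
q^{i,+}&=q^i+T\omega^i\,,\qquad i=1,2,3\,,\\
\omega^{1,+}&=\omega^1+Tb_1\cos(q^2)\sin(q^3)u^1\,,\\
\omega^{2,+}&=\omega^2+T\big(\gamma(q^2)+b_2\cos(q^3)u^1\big)\,,\\
\omega^{3,+}&=\omega^3+T\big(a_3\cos(q^2)\sin(q^3)+b_3u^2\big)\,,
\end{align*}
with $\gamma(q^2)=a_1\sin(q^2)+a_2\cos(q^2)$. It has the flat output $y=(q^2,q^1)$. Eliminating $u^1$ gives
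\[
(\delta-1)^2y^2=h\,\big((\delta-1)^2y^1-T^2\gamma(y^1)\big)\,,\qquad h=\tfrac{b_1}{b_2}\cos(q^2)\tan(q^3)\,.
\]
The quantities $y$, $y_{[1]}$, $h$ and $h_{[1]}$ are functions of the state. We take the differentials of this equation and of its forward-shift, and use $N=6$. This shows that $W$ is spanned by the pairs of polynomials of degree at most one, together with
\[
s^2\,(-h,\,1)\qquad\text{and}\qquad(s^3-2s^2)\,(-h_{[1]},\,1)\,.
\]
A reference on which $h$ does not vanish is regular, with $n_{\{1\}}=n_{\{2\}}=2$. The polytope $\Pi$ is then the segment from $(2,4)$ to $(4,2)$. Its vertices correspond to the two choices offered by the procedure of \citet{KDGS}.

Consider the midpoint $A=(3,3)$, and let $\sigma^j$ be the sum of the roots of $p^j$. Comparing the coefficients of $s^3$ and $s^2$ in \eqref{eq:div} shows that $p$ is assignable if and only if
\begin{equation}\label{eq:heli}
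h\,(2-\sigma^2)\neq h_{[1]}\,(2-\sigma^1)\,,
\end{equation}
where the superscripts are indices. This condition also holds at points where $h$ or $h_{[1]}$ vanishes.

For $\sigma^1=\sigma^2=0$, it says that the helicopter can be exactly linearized to $y_{[3]}=v$ wherever $h\neq h_{[1]}$. For $\sigma^1=\sigma^2=2$, it is violated everywhere. By Theorem~\ref{thm:meaning}, no differentiable controller imposes the stable error dynamics
\[
(\delta-\tfrac23)^3e^j=0\,,\qquad j=1,2\,,
\]
for any reference or any sampling time. The physical reason is that this dynamics prescribes both accelerations at the next time step. The direction of the thrust at that step, however, is already fixed by the present state.

\subsection{A system with three inputs}\label{sec:academic}

The system
\[
x^{1,+}=u^1,\quad x^{2,+}=u^1+x^4,\quad x^{3,+}=u^2+x^5,\quad x^{4,+}=u^2,\quad x^{5,+}=u^3
\]
has the flat output $y=(x^1,x^2,x^3)$, with
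\[
x^4=y^2_{[1]}-y^1_{[1]}\,,\qquad x^5=y^1_{[2]}-y^2_{[2]}+y^3_{[1]}\,.
\]
So $W$ is spanned by the constant triples, $(-s,s,0)$ and $(s^2,-s^2,s)$. We obtain $n_{\{j\}}=1$, $n_{\{1,2\}}=3$, $n_{\{1,3\}}=n_{\{2,3\}}=2$ and $N=5$. The vertices of $\Pi$ are
\[
(3,1,1)\,,\quad(1,3,1)\,,\quad(2,1,2)\,,\quad(1,2,2)\,.
\]
The procedure of \citet{KDGS} introduces a maximal independent set of shifts in each step, and must therefore take $y^3_{[1]}$ in the first one. It only finds the first two vertices. The other two also permit arbitrary eigenvalues, and their largest order is smaller.

The only further integer point is $(2,2,1)$. By \eqref{eq:div}, a tuple $p$ of these degrees is assignable if and only if the roots of $p^1$ and $p^2$ have different sums. Thus $y_{[(2,2,1)]}$ is not a feasible input, although almost every error dynamics of these orders can be imposed.

\section{Conclusion}

For flat outputs that do not depend on future inputs and regular references, we have determined the orders $A$ for which the eigenvalues of a decoupled tracking error dynamics can be placed arbitrarily. They are the multi-indices that dominate a vertex of the polytope $\Pi$. For all other $A$, formula \eqref{eq:c} gives the exact codimension of the real eigenvalues that fail. The feasibility of $y_{[A]}$ as a new input only says that the origin is not among them. It neither guarantees a given stable error dynamics, nor is it needed for the existence of one. For stable eigenvalues, the vertex criterion remains exact in the two situations of Theorems~\ref{thm:euler} and~\ref{thm:cont}, while the general discrete-time problem is coNP-hard. References that are not regular and coupled error dynamics are not covered by these characterizations.

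\appendix

\section{Supplements}

The following lemma makes several polynomials real-rooted by one common linear combination. Its proof is the usual Newton polygon argument.

\begin{lem}\label{lem:roots}
Let $0\le D_j<r$ for $j\in S$, and let $w^{(0)},\ldots,w^{(r-1)}$ be tuples of real polynomials with $\deg w^{(i)}_j=\max\{D_j-i,-1\}$. Then there is a real linear combination $w$ of these tuples such that each $w_j$, $j\in S$, has degree $D_j$ and $D_j$ distinct real roots. If, for each $j$, the nonzero polynomials $w^{(i)}_j$ have the same leading coefficient, then $w$ can be chosen such that all these roots are negative.
\end{lem}

\begin{proof}
Set $\nu_0=0$ and $\nu_i=\nu_{i-1}+r-i$ for $1\le i<r$, and consider
\[
w=\sum_{i=0}^{r-1}t^{\nu_i}w^{(i)}\qquad\text{as } t\to\infty\,.
\]
Fix $j$, write $D=D_j$, and let $c_i\neq0$ be the leading coefficient of $w^{(i)}_j$ for $0\le i\le D$. Only $w^{(0)},\ldots,w^{(i)}$ contribute to the coefficient of $s^{D-i}$ in $w_j$. Since the $\nu_i$ increase strictly, this coefficient is $t^{\nu_i}(c_i+o(1))$.

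For $1\le l\le D$, substitute $s=t^{r-l}\hat s$. The $i$-th term then carries the exponent $\nu_i+(D-i)(r-l)$ of $t$. From $i-1$ to $i$ this exponent changes by $l-i$, so it is maximal exactly for $i=l-1$ and $i=l$. After division by the maximal power of $t$, the polynomial converges to
\[
\hat s^{D-l}(c_{l-1}\hat s+c_l)\,.
\]
The limit has the simple nonzero root $-c_l/c_{l-1}$. Hence, for large $t$, the polynomial $w_j$ has a real root $t^{r-l}(-c_l/c_{l-1}+o(1))$.

The $D$ roots obtained in this way have different orders of magnitude, and are therefore distinct. They are negative if all $c_i$ are equal. Since $S$ is finite, one large value of $t$ works for all $j$.
\end{proof}

\end{document}
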